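# The Price of a Hidden Channel Mode in Optimal Stopping for Remote State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how much a scheduler for remote state estimation loses by not observing the mode of a Markov channel. We consider discounted optimal stopping with reliable acknowledgments, a constant stopping cost, and an estimation cost that increases with the holding time. The price of hiding is defined as the worst-case ratio between the optimal costs with hidden and observed modes. For two modes, we show that it equals $r\approx1.4777$, where $(r-1)^2e^r=1$. The upper bound requires neither total positivity of the mode transitions nor a stability condition, and it is achieved by a policy that computes no belief. For three modes the price exceeds $3/2$. For $K$ modes it is strictly below the ski-rental constant $e/(e-1)$, by an amount whose order lies between $1/(K\log^3K)$ and $1/K$. All lower bounds on the price are obtained with scalar stable plants and totally positive channels.

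## I. INTRODUCTION

The accuracy of a remote estimator depends on how long it has gone without a packet [1], and optimal transmission schedules often take the form of thresholds on this holding time [2]. When the channel quality follows a hidden Markov mode, the scheduler must also infer the mode from acknowledgments (ACKs).

Sasahara [3] proved that the value function remains monotone in this setting for binary modes with transitions that are totally positive of order two (TP2). As a consequence, it is optimal to abandon the channel once the belief crosses a threshold that decreases with the holding time. Mitsuhashi and Sasahara [4] extended the analysis to finitely many modes. The hidden-mode problem thus has the same qualitative structure as the observed-mode problem.

However, these results do not say how far apart the two optimal costs can be, which determines the most that channel sensing could save. The best general answer we know follows from the ski-rental algorithm of Karlin et al. [5], which bounds the ratio by $r_\infty:=e/(e-1)\approx1.582$ regardless of the number of modes.

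Sharper comparisons have been studied for a fixed unknown parameter. Lim and Agarwal [6] treated an exponential wait of unknown rate, and Hartline et al. [7] treated ski rental with independent demands of unknown law. Closest to our question, Guo et al. [8] compare with a decision maker who knows the success probability of a single task with equally costly attempts. Our two-mode lower bound is a single wait of this kind, and we claim no novelty for that calculation or its numerical value. A ratio of about $1.478$ also arises in [9]. In remote estimation, by contrast, outages recur, their costs grow, and the mode changes while the benchmark watches it.

This study determines the price of hiding exactly for two modes, and determines its distance from $r_\infty$ up to logarithmic factors for $K$ modes. The two-mode result rests on a budget that is spent during an outage and refilled afterwards. Such memory is necessary, since policies that depend only on the holding time cannot guarantee a ratio below two. The refill analysis adapts the ballot argument [10]. The $K$-mode result adapts the idea of Aldous and Shepp [11] that a chain with few states is an imprecise clock. The obstacle there is that the holding time makes the state space infinite, which we overcome by counting records.

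Section II collects preliminaries, and Section III defines the price of hiding. Section IV derives the bounds. Section V gives a numerical example, and Section VI concludes.

*Notation:* We write $\mathbb I$ for the indicator, $z^\pm:=\max\{\pm z,0\}$, and $\mathbb E[Y;\mathcal E]:=\mathbb E[Y\mathbb I\{\mathcal E\}]$. Monotonicity is meant in the weak sense.

## II. MATHEMATICAL PRELIMINARIES

Two classical facts are needed. For $U,\xi\ge0$, define
$$f_\xi(U):=\min\{U,\xi\}+\mathbb I\{U>\xi\}.$$
This is the cost of paying a running bill of total size $U$ up to the level $\xi$ and then paying one to quit. The first fact [5] is checked by integration.

**Lemma 1.** If $\xi$ has density $e^\xi/(e-1)$ on $[0,1]$, then $\mathbb E f_\xi(U)=r_\infty\min\{U,1\}$ for every constant $U\geq 0$.

A term of a sequence is a *record* if it is strictly smaller than all earlier terms.

**Lemma 2.** The number $N_{\rm rec}$ of records among $n$ independent and identically distributed (i.i.d.) real variables satisfies $\mathbb E\,2^{N_{\rm rec}}\le n+1$.

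Indeed, random tie-breaking can only add records, after which the record indicators are independent with means $1,1/2,\dots,1/n$ [12].

## III. PROBLEM FORMULATION

### A. Remote State Estimation and Channel Model

We use the model of [3], [4]. A sensor runs the steady-state Kalman filter for $\mathrm x_{t+1}=\mathrm A\mathrm x_t+\mathrm w_t$, $\mathrm y_t=\mathrm C\mathrm x_t+\mathrm v_t$, with noise covariances $\mathrm Q,\mathrm R$ and error covariance $\bar{\mathrm P}$. At holding time $\tau$, the remote estimation error is
$$c(\tau)=\mathrm{Tr}\Big(\mathrm A^\tau\bar{\mathrm P}(\mathrm A^\tau)^{\sf T}+\sum_{k<\tau}\mathrm A^k\mathrm Q(\mathrm A^k)^{\sf T}\Big).$$
This function is nonnegative and increasing [2], and our upper bounds use nothing else about it.

The mode $\theta_t\in\{0,\dots,K-1\}$ is a Markov chain with kernel $P_{\rm c}$. The success probabilities satisfy $\lambda(0)\ge\dots\ge\lambda(K-1)$. At each step the mode moves first. Then $\tau_{t+1}=0$ with probability $\lambda(\theta_{t+1})$, and $\tau_{t+1}=\tau_t+1$ otherwise. We write $X_t:=(\tau_t,\theta_t)$. The kernel is TP2 if all its $2\times2$ minors are nonnegative.

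### B. Price of Hiding

The scheduler may abandon the channel at a positive cost, normalized to one. With discount factor $\gamma\in(0,1)$, a stopping time $T$ costs
$$\mathbb E\Big[\sum_{t<T}\gamma^tc(\tau_t)+\gamma^T\Big],\qquad\gamma^\infty:=0.$$
Let $V(\tau,\beta)$ be the optimal cost over randomized policies that observe only the holding times, where $\beta$ is the law of $\theta_0$. Let $W(\tau,\theta)$ be the optimal cost when the mode is also observed at every step, and put $\bar W(\tau,\beta):=\sum_\theta\beta(\theta)W(\tau,\theta)$.

**Definition 1.** The *price of hiding* $r_K$ is the supremum of $V/\bar W$ over all plants, discount factors, $K$-mode channels, and initial conditions with $\bar W>0$.

The Bellman equation reads $W=\min\{1,Q\}$ with $Q(x):=c(\tau)+\gamma\mathbb E_xW(X_1)$. The time $T^*:=\inf\{t:W(X_t)=1\}$ is optimal, and every stopping time $D\le T^*$ satisfies
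$$W(x)=\mathbb E_x\Big[\sum_{t<D}\gamma^tc(\tau_t)+\gamma^DW(X_D)\Big].\tag{1}$$

**Lemma 3.** The functions $W$ and $Q$ are increasing in $\tau$. If $K=2$ and $P_{\rm c}$ is TP2, chains with componentwise ordered initial states can be coupled to remain ordered, and $W$ is also increasing in $\theta$.

*Proof:* Drive the mode transitions and transmissions of both chains by the same uniform variables. Equal modes remain equal, and under TP2 ordered modes remain ordered. In both cases ordered holding times remain ordered. Value iteration gives the monotonicity. □

## IV. BOUNDS ON THE PRICE OF HIDING

Let $r>1$ solve $(r-1)^2e^r=1$, and put $\kappa:=r-1\in(0.4776,0.4777)$.

### A. Issue: Outages Recur

For a single outage, every policy is a randomized timeout. One might therefore apply a well-chosen timeout to each outage separately. This fails to reach even $r_\infty$.

**Proposition 1.** For every $\rho<2$ there is a two-mode TP2 instance in which every policy whose stopping probability depends only on the current holding time costs more than $\rho\bar W$.

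*Proof:* Let $\varepsilon\to0$ and take $\mathrm A=0$, $\mathrm C=1$, $\mathrm Q=\varepsilon$, $\mathrm R=\varepsilon^6$, and $\gamma=1-\varepsilon^4$. Let the mode be constant, with failure probabilities $q_0=\varepsilon^4$ and $q_1=\varepsilon^2$. Start from $\tau=0$ with $\beta(1)=\varepsilon$. Stopping only in mode 1 gives $\bar W\le2\varepsilon+\varepsilon^2$.

Let $\pi_\tau$ be the stopping probabilities. In a mode with failure probability $q$, the costs $J,J'$ from holding times $0,1$ satisfy
$$J\ge\pi_0+(1-\pi_0)\gamma\big((1-q)J+qJ'\big),\qquad J'\ge\pi_1+(1-\pi_1)\big(\varepsilon+\gamma(1-q)J\big).$$
Hence, uniformly in $\pi$,
$$J\ge(1-o(1))\frac{\pi_0+q\pi_1+q\varepsilon}{\pi_0+q\pi_1+q^2+\varepsilon^4}.$$
Put $z:=(\pi_0/q_1+\pi_1)/\varepsilon$. Since $q_0<q_1$, the average cost is at least
$$(1-o(1))\,\varepsilon(z+1)\Big(\frac1{1+\varepsilon z}+\frac1{z+2\varepsilon}\Big)\ge(4-o(1))\varepsilon.\qquad\square$$

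### B. Core Idea: Refilling a Budget

Let $K=2$, and define the net cost of waiting one step by $\ell(\tau):=c(\tau)-(1-\gamma)$. If $\ell(0)\ge0$, both schedulers optimally stop at once, so assume $\ell(0)<0$. Put
$$N:=\inf\{\tau:\max\nolimits_\theta Q(\tau,\theta)>1\}.$$
Since $Q\le1+\ell$, we have $\ell(\tau)\ge\ell(N)>0$ for $\tau\ge N$.

The policy proceeds in *rounds*.

1. If a round starts at $\tau<N$, continue for one step and end the round.
2. Otherwise set the budget to $a=\kappa$. While the outage lasts, continue with probability $p=\min\{1,a/\ell(\tau_t)\}$ and stop otherwise. On continuing, reduce $a$ by $p\ell(\tau_t)$.
3. At the first success, end the round with probability $a/\kappa$. Otherwise run the *refill procedure* of Lemma 4, which may stop, end the round, or continue forever.

The *charged cost* of a round, or of its remainder, is its expected discounted cost including a terminal charge $rW(X_t)$ if the round ends at time $t$ without stopping. Define
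$$w:=\min_\theta W(0,\theta),\qquad\eta:=\begin{cases}w(1-rw),&w\le1-\kappa,\\ \kappa^2,&w>1-\kappa,\end{cases}\qquad\epsilon:=\eta/\kappa.$$
Since $r(1-\kappa)=1-\kappa^2$ and $1/(4r)<\kappa^2$, we have $0\le\epsilon\le\kappa$.

**Lemma 4.** There is an ACK-based procedure, started at holding time zero, whose charged cost $F(\theta)$ satisfies
$$F(\theta)\le\min\{1,\ rW(0,\theta)+\eta\},\qquad\theta=0,1.$$

*Proof:* Put $w':=\max_\theta W(0,\theta)$. If $rw'\le1$, end the round at once. If $w>1-\kappa$, stop at once. It remains to treat $rw'>1$ and $w\le1-\kappa$. Then $w<w'$, and the mode attaining $w'$ requires only $F\le1$.

*Case $\det P_{\rm c}<0$.* Let modes $i$ and $j$ attain $w$ and $w'$, respectively, and put
$$M_\theta:=\lambda(\theta)W(0,\theta)+(1-\lambda(\theta))W(1,\theta)\ge W(0,\theta).$$
Because $\ell(0)<0$, we have $W(0,\cdot)=Q(0,\cdot)$, and so
$$0<w'-w=\gamma\det(P_{\rm c})(M_j-M_i).$$
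Thus $M_i>M_j\ge w'$, which gives $w\ge c(0)+\gamma w'$. Continuing once and then stopping costs $c(0)+\gamma\le\min\{1,rw\}$.

*Case $\det P_{\rm c}\ge0$.* Here $w=W(0,0)$. Define the savings $S_t:=-\sum_{s<t}\gamma^s\ell(\tau_s)$, so that the running cost before time $t$ is $1-\gamma^t-S_t$. Note that $S_{t+1}$ is known at time $t$. At time $t$, the procedure ends the round if $S_t\ge\kappa\gamma^t$. Otherwise it stops if $S_{t+1}<0$ and continues if $S_{t+1}\ge0$. Including the terminal charge, it pays at most one on every path.

It remains to bound $F(0)$. Let $G$ be the event that some $n\le T^*$ satisfies $S_n\ge\kappa\gamma^n$ and $S_0,\dots,S_n\ge0$, and put $g:=\mathbb P_{(0,0)}(G)$. Let $D$ be the earlier of $T^*$ and the time at which the procedure stops or ends the round. If $D<\infty$, the payment from time $D$ onward is bounded as follows.

- If the round ends at $D$, it equals $r\gamma^DW(X_D)$.
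- If the round does not end there and $D=T^*$, the pathwise bound shows that it is at most $\gamma^D+S_D\le r\gamma^DW(X_D)$.
- Otherwise the procedure stops at $D$ and $G$ fails. The payment is $\gamma^D\le r\gamma^DW(X_D)+1-rw$.

By (1), $F(0)\le rw+(1-rw)(1-g)$. It therefore suffices to show $g\ge1-w$.

Let $G_t$ be the event $G$ for the path shifted by $t$. Since $G$ is a decreasing event, Lemma 3 gives $\mathbb P(G_t\mid X_0,\dots,X_t)\le g$. Fix a finite $n\le T^*$ and a level $y\in[0,S_n-\kappa\gamma^n)$. Let $t<n$ be the last time up to $n$ with $S_t\le y$. Then $G_t$ occurs, and $y$ lies in $[S_t,S_{t+1})$, an interval of length at most $(1-\gamma)\gamma^t$. Covering all levels and letting $n$ increase to $T^*$ gives
$$S_{T^*}-\kappa\gamma^{T^*}\le\sum_{t<T^*}(1-\gamma)\gamma^t\,\mathbb I\{G_t\}.$$
Put $z:=\mathbb E\gamma^{T^*}\le w<1$. Taking expectations yields $1-w-\kappa z\le g(1-z)$. Since $\kappa\le1-w$, we obtain $g\ge1-w$. □

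### C. Exact Price for Two Modes

The following inequality, proved in Appendix A, shows that the surcharge $\eta$ can be absorbed.

**Lemma 5.** For every $m>0$,
$$1-rw-\eta-rm\le(\kappa-\epsilon)\,m\,(e^{\kappa/m}-1).$$

**Lemma 6.** The charged cost of a round started at $x$ is at most $rW(x)$.

*Proof:* If $\tau<N$, the charged cost is $c(\tau)+\gamma r\mathbb E_xW(X_1)\le rQ(x)=rW(x)$. Let $\tau\ge N$. By Lemma 4, the charged cost after a success in mode $\theta$ with remaining budget $a$ is at most
$$\min\{1+a,\ rW(0,\theta)+\epsilon(\kappa-a)\}.\tag{2}$$
The charged cost from any point of the outage with budget $a$ is also at most $1+a$. Indeed, the budget lasts finitely many steps, and backward induction applies because
$$1-p+p\big(c+\gamma(1+a-p\ell)\big)\le1+a.$$
As $1+a\le r$, this settles all states with $W=1$. By Lemma 3, one mode has $W=1$ at every holding time $\tau\ge N$. Let $\theta$ be the other mode.

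Put $x_k:=(\tau+k,\theta)$, $W_k:=W(x_k)$, and $\ell_k:=\ell(\tau+k)$. Define $h$ and $v$ by
$$1-h=\gamma P_{\rm c}(\theta|\theta)(1-\lambda(\theta)),\qquad hv=1-\gamma+\gamma\mathbb E_{x_k}[W(X_1);X_1\ne x_{k+1}].$$
They do not depend on $k$, and $v\ge w$. Whenever $W_k<1$,
$$W_k=\ell_k+hv+(1-h)W_{k+1}.\tag{3}$$

Let $s_k$ be the budget spent before step $k$, let $p_k$ be the continuation probability, and put $d_k:=p_k\ell_k=s_{k+1}-s_k$. Let $n$ be the first index with $s_{n+1}=\kappa$, so that $p_k=1$ for $k<n$. The remaining charged cost $J_k$ at $x_k$ satisfies $J_{n+1}=1$. By (2) and the bound for states with $W=1$,
$$J_k\le1-p_k+p_k\big[\ell_k+h(rv+\epsilon s_{k+1})+(1-h)J_{k+1}\big].\tag{4}$$
Put $Z_k:=J_k-rW_k-\epsilon s_k$ for $k\le n$. We must show $Z_0\le0$. For $k<n$ with $W_k<1$, (3) and (4) give
$$Z_k\le-(\kappa-\epsilon)d_k+(1-p_kh)Z_{k+1}.\tag{5}$$
If $W_k=1$ for some $k\le n$, then $Z_k\le0$ at the first such index, and (5) completes the proof.

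Otherwise put $m:=\ell_n/h$. From (3) and $W_{n+1}\ge W_n$ we have $W_n\ge m+v$. Substituting this and $s_n=\kappa-d_n$ into (4) gives
$$Z_n\le-(\kappa-\epsilon)d_n+(1-p_nh)(1-rv-\eta-rm).$$
By Lemma 5, (5) also holds for $k=n$ if we define $Z_{n+1}:=(\kappa-\epsilon)m(e^{\kappa/m}-1)$.

Since $\ell_k\le\ell_n$, we have $1-p_kh\le e^{-d_k/m}$. Together with $m(1-e^{-d_k/m})\le d_k$, backward induction in (5) gives
$$Z_k\le(\kappa-\epsilon)m(e^{s_k/m}-1).$$
As $s_0=0$, we conclude $Z_0\le0$. □

For lower bounds, we embed a single outage in the estimation problem.

**Lemma 7.** Fix a $K$-mode channel, a belief $\beta$, and $\bar c>0$. Let $L$ be the time of the first success, suppose $\mathbb P_\beta(L=\infty)>0$, and put $U:=\bar cL$. Then, already over scalar stable plants,
$$r_K\ge\frac{\inf_{\xi\ge0}\mathbb E_\beta f_\xi(U)}{\sum_\theta\beta(\theta)\min\{1,\mathbb E_\theta U\}}.\tag{6}$$

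*Proof:* Take $c'>\bar c$, $\mathrm A\in(0,1)$, $\mathrm C=1$, and $\mathrm Q=\mathrm R=c'(1-\mathrm A^2)$. Then $c(\tau)=c'-\mathrm A^{2\tau}(c'-\bar{\mathrm P})$ with $\bar{\mathrm P}\le\mathrm R$. Start at a holding time with $c(\tau)\ge\bar c$.

Choose an integer $M$ with $\bar cM\,\mathbb P_\beta(L=\infty)\ge1$. Before the first success, a hidden-mode policy is a mixture of deadlines $n$. A deadline $n\le M$ costs at least $\gamma^M\mathbb E_\beta f_{\bar cn}(U)$. A later one costs at least $\gamma^M=\gamma^M\mathbb E_\beta f_0(U)$.

On the other hand, $W(\tau,\theta)\le\min\{1,c'\mathbb E_\theta L+\sum_t\gamma^tc(t)\}$. The last sum vanishes as $\mathrm A\to1$, by dominated convergence. Finally let $c'\to\bar c$ and $\gamma\to1$. □

These lemmas yield our first main result.

**Theorem 1.** The price of hiding for two modes is $r_2=r$. For every two-mode channel, there is an ACK-based policy that does not depend on the initial belief and costs at most $rW(x)$ from every state $x$. The factor $r$ cannot be improved even for TP2 channels and scalar stable plants.

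*Proof:* By Lemma 6 and the strong Markov property, the first $n$ rounds together with the last terminal charge cost at most $rW(x)$. Each completed round lasts at least one step, so monotone convergence gives the upper bound.

For the lower bound, put $m:=\kappa/r$. Take a constant mode with $\lambda(0)=\bar c/m$, $\lambda(1)=0$, and $\beta(1)=m$. As $\bar c\to0$, $\mathbb E_\beta f_\xi(U)$ converges uniformly in $\xi$ to
$$m(1+\xi)+(1-m)\big(m+(1-m)e^{-\xi/m}\big).$$
Since $e^{-r}=\kappa^2$, this convex function is minimized at $\xi=\kappa$, with value $r(m+(1-m)m)$. The denominator of (6) is $m+(1-m)m$. □

Theorem 1 applies in particular to the optimal threshold policy of [3]. Observing the current mode can lower its cost by at most the fraction $1-1/r\approx32.3\%$.

The stopping formulation is essential. Suppose instead that the mode is constant, that a free action succeeds exactly in mode 0, and that an action of unit cost always succeeds. Take $\mathrm A=0$, $\mathrm R\to0$, $\tau_0=0$, and $\beta(1)=b$. In the limit, the observed-mode cost is at most $b/(1-\gamma)$ and the hidden-mode cost is at least $\min\{1,\gamma b\mathrm Q\}$. The ratio is therefore unbounded.

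### D. Dependence on the Number of Modes

Additional modes can count down the remaining length of an outage, which brings the observer closer to knowing the future. The second main result quantifies this effect.

**Theorem 2.** There are absolute constants $C_1,C_2>0$ such that, for every $K\ge2$,
$$\frac{C_1}{K\log^3K}\ \le\ \frac e{e-1}-r_K\ \le\ \frac{C_2}K.$$
Moreover, $r_3>3/2$. Both statements remain true when the supremum defining $r_K$ is restricted to TP2 channels and scalar stable plants.

*Proof:* The left inequality is proved for arbitrary channels in Appendix B.

For the right inequality, we may assume $n:=K-1\ge2$. Let modes $0$ and $n$ be absorbing, and let every other mode $i$ move to $i-1$. This kernel is TP2. Take $\lambda(0)=1$, $\lambda(i)=0$ for $i\ge1$, and $\bar c=1/n$. Use the classical ski-rental prior $\beta(i)=n^{-1}(1-1/n)^{i-1}$ for $1\le i<n$, with the remaining mass on mode $n$.

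Then $\mathbb P(L>k)\ge(1-1/n)^k$, with equality for $k<n$. The numerator of (6) is therefore one, and
$$r_K\ge\frac1{1-(1-1/n)^n}=r_\infty-O(1/K).$$

For $K=3$, let modes 0 and 2 be absorbing, and let mode 1 move to mode 0 with probability $5\bar c$ and stay otherwise. This kernel is also TP2. Take $\lambda=(5\bar c,0,0)$ and $\beta=(0,1,0.7)/1.7$. As $\bar c\to0$, the law of $U$ from mode 1 tends to that of a sum of two independent exponentials of rate 5. Hence the right side of (6) tends to $1+(\min g)/1.1$, where
$$g(\xi)=0.7\xi+e^{-5\xi}(0.6+4\xi).$$
This function is concave on $[0,1/4]$ and convex afterwards. Its tangent at $1/2$ gives $g>0.551$ on $[1/4,0.8]$. Since $g(0)=0.6$ and $g(\xi)\ge0.7\xi$, the same bound holds everywhere. □

## V. NUMERICAL EXAMPLE

Consider a constant mode with $\lambda(0)=\lambda$, $\lambda(1)=0$, $\beta(1)=1/3$, and $\bar c=\lambda/3$. The right side of (6) has the closed form
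$$1+\tfrac15\min_{n\in\mathbb Z_+}\{\lambda n+4(1-\lambda)^n\}.$$

| $\lambda$ | 0.9 | 0.5 | 0.2 | 0.1 | $\to0$ |
|---|---|---|---|---|---|
| Best deadline $n$ | 1 | 2 | 7 | 14 | $\sim(\log4)/\lambda$ |
| Ratio | 1.260 | 1.400 | 1.448 | 1.463 | 1.4773 |

The loss can be substantial even when the favorable mode is reliable. It comes close to the bound of Theorem 1 when a single failure carries little information.

## VI. CONCLUSION

We have shown that hiding a binary channel mode multiplies the optimal stopping cost by at most $r\approx1.4777$, and that this factor is sharp. With $K$ modes, the worst-case factor approaches $e/(e-1)$ at the rate $K^{-1+o(1)}$. The exact values for $K\ge3$ remain open, as does the question of whether the logarithmic factor can be removed.

## APPENDIX

### A. Proof of Lemma 5

Put $z:=\kappa/m$, $p:=1-rw-\eta$, and $q:=\kappa^2-\eta$. The claim becomes
$$\sup_{z\ge0}\{pz-q(e^z-1)\}\le r\kappa.\tag{7}$$
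If $w>1-\kappa$, then $q=0$ and $p<0$, so (7) holds.

In general, the set of pairs $(w,\eta)$ satisfying (7) is convex and closed under increasing $w$. For $p\ge q>0$, the supremum equals $p\log(p/q)-p+q$. Since $r\kappa>0.7057$, the set contains the following three points.

- At $(0,0)$, the supremum equals $r\kappa$.
- At $(1/(8r),1/(8r))$, we have $p<0.7905$ and $q>0.1435$, so it is below $0.702$.
- At $(3/(8r),1/(4r))$, we have $p<0.456$ and $q>0.0589$, so it is below $0.537$.

For $w\le1-\kappa$ and $\eta=w(1-rw)$, we have $0\le\eta\le1/(4r)$ and $w\ge\max\{\eta,2\eta-1/(8r)\}$. Thus $(w,\eta)$ lies on or to the right of the polygonal line through these points. □

### B. Proof of the Left Inequality in Theorem 2

Replace discounting by an independent lifetime $\zeta$ with $\mathbb P(\zeta>t)=\gamma^t$. Put
$$u_t:=\sum_{s<\min\{t,\zeta\}}c(\tau_s),\qquad U:=u_\zeta,\qquad t(y):=\min\big\{\zeta,\inf\{t:u_t>y\}\big\}.$$
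A policy $T$ now pays $u_T+\mathbb I\{T<\zeta\}\ge\min\{U,1\}$, and its expected cost is unchanged. Let $\mathcal F_t$ contain the states and survival information up to time $t$.

The *threshold rule* stops just before the accumulated cost would exceed $\xi$. It pays at most $f_\xi(U)$. Writing $\omega:=\bar W$ and drawing $\xi$ as in Lemma 1, we obtain
$$V\le\mathbb Ef_\xi(U)=r_\infty\mathbb E\min\{U,1\}\le r_\infty\omega.$$

Put $\alpha:=10^{-5}$ and $\sigma:=c_1(K\log^3K)^{-1/2}$. Here $c_1$ is a small absolute constant fixed at the end, and in particular $\sigma\le1/100$. Suppose for contradiction that $V>(r_\infty-\alpha\sigma^2)\omega$. This has two consequences.

- **(P1)** No modification of the threshold rule improves on $\mathbb Ef_\xi(U)$ by more than $\alpha\sigma^2\omega$.
- **(P2)** The excess $R\ge0$ of the payment of $T^*$ over $\min\{U,1\}$ satisfies $\mathbb ER\le\alpha\sigma^2\omega$.

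**Step 1: The law of $U$ has a sharp edge at one when the observer continues.**

Put $d_t:=\min\{u_{t+1},3/4\}-\min\{u_t,3/4\}$. When the threshold rule stops at time $t$, it pays $\xi-u_t$ less than $f_\xi(U)$. The density of $\xi$ exceeds $1/2$, so (P1) gives $\mathbb E\sum_td_t^2\le4\alpha\sigma^2\omega$. Also, $V\le\mathbb Ef_1(U)$ gives $\mathbb P(U>1)\ge\omega/2$. Hence the event
$$\mathcal G:=\Big\{U>3/4,\ \sum\nolimits_td_t^2\le\sigma^2\Big\}$$
satisfies $\mathbb P(\mathcal G,U>1)\ge\omega/3$. The scheduler knows whether $\mathcal G$ occurs before paying the step that crosses $3/4$.

Apply (P1) to two modifications. First, when $\xi\in[1-2\sigma,1-\sigma]$ and $\mathcal G$ occurs, lower the threshold to $1-3\sigma$. This gives
$$\sigma\mathbb P(\mathcal G,U>1)-\mathbb P(\mathcal G,\,1-3\sigma<U\le1-\sigma)\le2\alpha\sigma\omega.\tag{8}$$
Second, when $\xi\in[1-5\sigma,1-4\sigma]$, raise the threshold to $1+\sigma$. This gives
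$$\mathbb P(1-4\sigma<U\le1+\sigma)\le6\sigma\mathbb P(U>1/2)+2\alpha\sigma\omega\le13\sigma\omega.\tag{9}$$

Define
$$\mathcal E:=\{U>1/4,\ T^*\ge t(1/4)\},\qquad\phi(z):=\min\{(z-1+4\sigma)^+,1/4\}.$$
On $\mathcal E$ we have $R\ge\min\{(U-1)^+,1/4\}$, and on $\{U>1/4\}\setminus\mathcal E$ we have $R\ge(1-U)^+$. Therefore (P2), (8), and (9) yield
$$\mathbb E[\phi(U);\mathcal E\cap\mathcal G]\ge\frac{\sigma^2\omega}4,\qquad\mathbb E[\phi(U);\mathcal E,U>1+\sigma]\le5\alpha\sigma^2\omega,\qquad\mathbb E[\phi(U);\mathcal E]\le66\sigma^2\omega.$$
Let $\tilde{\mathbb P}$ be the probability measure with density proportional to $\phi(U)\mathbb I\{\mathcal E\}$. Since $\mathbb P(\mathcal E)\le4\omega$,
$$\tilde{\mathbb P}(\mathcal G)\ge\frac1{264},\qquad\tilde{\mathbb P}(U>1+\sigma)\le20\alpha,\qquad\frac{d\tilde{\mathbb P}}{d\mathbb P(\cdot|\mathcal E)}\le\frac4{\sigma^2}.\tag{10}$$

**Step 2: Some block of the path reveals little about $U$.**

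Put $H(x,u):=\mathbb E_x\phi(u+U)$ and $H_t:=\mathbb E[\phi(U)|\mathcal F_t]$. Then $H_t=H(X_t,u_t)$ for $t<\zeta$. The coupling in Lemma 3 shows that $H$ is increasing in the holding time.

For a stopping time $s\ge t(1/4)$, the density in (10) restricted to $\mathcal F_s$ is a fixed multiple of $H_s$. Let $I(s)\in[0,\log(4/\sigma^2)]$ be the corresponding relative entropy. For $s\le s'$ we have $\tilde{\mathbb E}[H_s/H_{s'}]\le1$. Hence, with $\psi(z):=e^{-z}-1+z\ge0$,
$$\tilde{\mathbb E}\,\psi\big(\log(H_{s'}/H_s)\big)\le I(s')-I(s).\tag{11}$$

Divide $[1/4,1/2]$ into $\lceil\alpha^{-1}\log(4/\sigma^2)\rceil$ intervals of equal length $\delta$. For one such interval $[y,y+\delta]$, the times $t_-:=t(y)$ and $t_+:=t(y+\delta)$ satisfy $I(t_+)-I(t_-)\le\alpha$.

**Step 3: The block contains few new states.**

Put $\nu:=\delta/(8K)$, and let $n_0$ be the least integer with $\sum_{k\le n_0}c(k)>\nu$. The *checkpoints* are $t_-$, $t_+$, and all intermediate times with $\tau_t=0$ or $\tau_t\ge n_0$. A *link* joins two consecutive checkpoints. A link starting with $\tau\ge n_0$ is a single step, and any other link costs at most $\nu$.

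Call a checkpoint $t<t_+$ *new* if no earlier checkpoint $s$ has $\theta_s=\theta_t$ and $\tau_s\le\tau_t$. At most $K+1$ new checkpoints have $\tau<n_0$.

To count the others, fix a mode $\theta$. Let $\rho_1$ be the first time in $[t_-,\zeta)$ with mode $\theta$ and $\tau\ge n_0$. Let $\rho_{k+1}$ be the first such time at or after the first success following $\rho_k$. Because a success intervenes, the existence of $\rho_{k+1}$ and the value $\tau_{\rho_{k+1}}$ have a conditional law given $\mathcal F_{\rho_k}$ that depends only on $\theta$. Thus $\tau_{\rho_2},\tau_{\rho_3},\dots$ is an initial segment of an i.i.d. sequence under $\mathbb P(\cdot|\mathcal E)$.

Each of these visits belongs to a separate outage that costs more than $\nu$, so at most $8K+1$ of them precede $t_+$. Apart from $\rho_1$, every new checkpoint with mode $\theta$ and $\tau\ge n_0$ is a record of this sequence. By Lemma 2, a union bound over the modes, and (10), the number of new checkpoints is at most
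$$n:=2K+1+K\Big\lceil\log_2\frac{4K(8K+2)}{\alpha\sigma^2}\Big\rceil$$
except with $\tilde{\mathbb P}$-probability $\alpha$.

**Step 4: A path with contradictory properties.**

Let $\Delta$ denote the increment of $\log H_t$ over a link. Consider the following properties.

1. $\tilde{\mathbb P}(U\le1+\sigma|\mathcal F_t)\ge1/2$ throughout $[t_-,t_+]$.
2. $|\log(H_t/H_{t_-})|\le1$ throughout $[t_-,t_+]$.
3. $\sum_{\rm links}(\Delta^-)^2\le1$.
4. There are at most $n$ new checkpoints.

Under $\tilde{\mathbb P}$, the first fails with probability at most $40\alpha$, by (10) and Doob's inequality. The second fails with probability at most $e\alpha$, by (11) at the first violation, since $\psi(z)\ge1/e$ for $|z|\ge1$. The third fails with probability at most $2\alpha$, by summing (11) over the links and using $\psi(z)\ge(z^-)^2/2$. The fourth fails with probability at most $\alpha$. As $46\alpha<1/264$, some path in $\mathcal G$ has all four properties. Fix such a path.

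Call $[s,t]$ a *loop* if $s\le t<t_+$ are checkpoints with $\theta_s=\theta_t$ and $\tau_s\le\tau_t$. Its cost $d:=u_t-u_s$ is at most $\delta$. For $z\le1+\sigma$ we have $\phi(z+d)\ge(1+d/(5\sigma))\phi(z)$. Monotonicity and property 1 therefore give
$$H_t\ge H(X_s,u_s+d)\ge\Big(1+\frac d{10\sigma}\Big)H_s.$$
By property 2, the last factor is at most $e^2$. Concavity of the logarithm then yields
$$\log(H_t/H_s)\ge\frac d{40\sigma}.\tag{12}$$

Now traverse the block backward from $t_+$. Step back one link, and then jump to the earliest checkpoint with the same mode and no larger holding time. That checkpoint is new. Repeating this until $t_-$ is reached partitions the block into at most $n$ loops, each followed by one link.

A selected link starting with $\tau<n_0$ follows a loop that also starts with $\tau<n_0$. There are thus at most $K+1$ such links, and they cost at most $(K+1)\nu\le\delta/4$ in total. On $\mathcal G$, the other selected links cost at most $\sigma\sqrt n$ by the Cauchy–Schwarz inequality, and the whole block costs at least $\delta-\sigma$.

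Both $1/\delta$ and $n/K$ are $O(\log(K/\sigma))$. We can therefore fix $c_1$ so small that
$$\sigma(1+\sqrt n)<\delta/80\qquad\text{for all }K\ge2.$$
The loops then cost at least $\delta/2$ in total. By property 3, the selected links lower $\log H_t$ by at most $\sqrt n$. Summing (12) gives
$$\log(H_{t_+}/H_{t_-})\ge\frac\delta{80\sigma}-\sqrt n>1,$$
which contradicts property 2. Hence $r_K\le r_\infty-\alpha\sigma^2$, which is the claim with $C_1=\alpha c_1^2$. □
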